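# Minimax estimation of the density of random coefficients from repeated choices, rankings and multinomial choices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ individuals has a linear utility whose coefficients are drawn, independently of the regressors, from an unknown bounded density on $\mathbb S^{d-1}$. We determine the minimax risk for this density, up to constants and uniformly in $n$, $T$ and $J$, when every individual makes $T\ge2$ binary choices with the same coefficients, ranks $J\ge3$ alternatives, or selects the best of them. The design densities are bounded above and below in the first case, and the characteristics are i.i.d. Gaussian in the other two. The loss is $\mathrm L^p$ and the smoothness is $B^s_{r,q}$, with $p\le2\le r$. Until the rate of direct density estimation is reached, $T$ choices multiply the effective sample size by $T^d$, a ranking by $J^{2d}$, and a multinomial choice by $(\log J)^{d/2}$. A further logarithmic factor is gained exactly when $T\ge d$ or $J\ge d+1$. If the answers to i.i.d. binary questions are reversed with a known probability in $(0,1/2)$, the logarithm disappears and the factor $T^d$ remains. One thresholding procedure attains all these rates without knowing the smoothness or the law of the design.

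**Key Words:** Discrete choice, random coefficients, panel data, inverse problems, random tessellations, minimax rates, adaptation.

## 1 Introduction

Random coefficients describe how tastes vary in a population. In the binary choice model one observes a regressor $X$ and $Y=\operatorname{sign}(X\cdot\beta)$, where $\beta$ is independent of $X$ and has an unknown density $f$ on the unit sphere $\mathbb S$ of $\mathbb R^d$, $d\ge2$. Only the odd part of $f$ is identified, so Ichimura and Thompson [15] and Gautier and Kitamura [9] confine $\beta$ to a hemisphere. Gautier and Le Pennec [10] prove minimax lower bounds and attain them adaptively, up to logarithms, when the design density is known and bounded above and below. For smoothness $s$, their rate in the dense zone is $n^{-s/(2s+2d-1)}$.

Most data on heterogeneous tastes contain more than one binary choice per person. We consider the following four formats. The $n$ individuals are i.i.d., and $\beta$ is always independent of the observed regressors.

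- **(B) Repeated binary choices.** We observe $Y_t=\operatorname{sign}(X_t\cdot\beta)$, $t=1,\dots,T$.
- **(E) Repeated choices with errors.** Each answer in (B) is independently reversed with a known probability $\eta\in(0,1/2)$.
- **(R) Ranking.** We observe the order of the utilities $Z_1\cdot\beta,\dots,Z_J\cdot\beta$.
- **(M) Multinomial choice.** We observe which of these utilities is largest. This is a pure characteristics model in the sense of [1].

The design densities are bounded above and below in (B) and (E), the questions are i.i.d. in (E), and the $Z_j$ are i.i.d. Gaussian (Assumption 1). Our main result, Theorem 7, concerns bounded densities in $B^s_{r,q}$ and the $\mathrm L^p$ loss, with $p\le2\le r$. It shows that the minimax risk has the exact order

$$\rho_n=n^{-\frac{s}{2s+d-1}}\ \vee\ \Big[n\,\tau^d\,\log^{\iota}\Big(e+\frac{n}{\tau^{2s+d-1}}\Big)\Big]^{-\frac{s}{2s+2d-1}},\tag{1}$$

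uniformly in $n$, $T$ and $J$, where $\tau$ and $\iota$ are as follows.

| Model | $\tau$ | $\iota$ |
|---|---|---|
| (B), $T\ge d$ | $T$ | 1 |
| (R), $J\ge d+1$ | $J^2$ | 1 |
| (M), $J\ge d+1$ | $\sqrt{\log J}$ | 1 |
| (B), $2\le T<d$; (R) and (M), $3\le J\le d$ | 1 | 0 |
| (E), $T\ge2$ | $T$ | 0 |

The first term of (1) is the rate that would hold if the $\beta_i$ were observed. Before it is reached, $T$ answers from one person are worth at least a constant times $T^d$ single answers from different persons. No hemisphere restriction is needed.

Ge, Halpern, Kehne and Vorobeychik [11] study repeated comparisons through the moments of $\beta$ and obtain identification from two comparisons per person. Identification and consistency for multinomial choice are treated in [8]. We know of no earlier minimax rates for $f$ in the four models above.

There are two univariate precedents. In interval censoring with two inspection times, short intervals give the pointwise rate $(n\log n)^{-1/3}$ for the distribution function [2, 12]. Model (B) with $d=T=2$ is a circular version of that problem, and the logarithm in (1) extends the phenomenon to all dimensions. Rates that depend jointly on the numbers of individuals and trials are also known for binomial mixtures [16].

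In (B), (R) and (M), an individual reveals the cell of a random tessellation that contains $\beta$. The operator to be inverted is an average of conditional expectations. We have no formula for its spectrum, in contrast with the hemispherical transform. The main step, Theorem 6, derives matching information bounds from three geometric properties of the tessellation. The logarithm comes from rare simplices much smaller than a typical cell, which supply the same amount of information at every dyadic scale.

Additive shocks specific to each choice, as in the mixed logit, are not covered. Neither are degenerate designs or losses with $p>2$.

## 2 Preliminaries

Put $m=d-1$. The measure $\sigma$ is the uniform probability on $\mathbb S$. Densities, the norms $\|\cdot\|_p$ and the scalar product $\langle\cdot,\cdot\rangle$ refer to it. Distances are Euclidean unless they are called angles. The constants in $\lesssim$, $\gtrsim$ and $\simeq$ never depend on $n$, $T$, $J$, $\tau$, a degree or a scale. We fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$.

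### 2.1 Harmonic analysis and Besov spaces

We refer to [7] for the facts in this subsection. Let $\mathcal Y_k$ be the space of spherical harmonics of degree $k$, and $P_k$ the projector onto it. For $j\ge1$, the projector $Q_j=\sum_{2^{j-1}\le k<2^j}P_k$ has rank $\simeq2^{jm}$. For $g\in\mathcal Y_k$, covariant derivatives satisfy

$$\|\nabla^ig\|_2\lesssim(k\vee1)^i\|g\|_2 .\tag{2}$$

The $\mathcal Y_k$ are inequivalent irreducible representations of $O(d)$. Hence a bounded $O(d)$-invariant quadratic form $\mathcal Q$ satisfies

$$\mathcal Q(g)=\sum_k\mathcal Q(P_kg).\tag{3}$$

Let $E_K(f)_r$ be the $\mathrm L^r$ distance from $f$ to $\bigoplus_{k\le K}\mathcal Y_k$. Jackson's inequality states that $E_K(f)_\infty\lesssim K^{-2l}\|\Delta^lf\|_\infty$ for each integer $l\ge0$. Set

$$\|f\|_{B^s_{r,q}}=\|f\|_r+\big\|(2^{js}E_{2^j}(f)_r)_{j\ge0}\big\|_{\ell^q}.$$

Throughout, $s>0$, $1\le p\le2\le r\le\infty$, $1\le q\le\infty$ and $M>1$. The class $\mathcal F$ consists of the densities with $\|f\|_\infty\le M$ and $\|f\|_{B^s_{r,q}}\le M$. The minimax risk is

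$$\mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\big(\mathbb E\|\hat f-f\|_p^2\big)^{1/2}.$$

### 2.2 The hemispherical transform

We use the centered transform $\mathcal Kg(x)=\int\operatorname{sign}(x\cdot b)g(b)\,d\sigma(b)$. It vanishes on even functions. For odd $k$ it acts on $\mathcal Y_k$ as a scalar of modulus $\simeq k^{-d/2}$; see [10, 19]. We also use the identity

$$\int\operatorname{sign}(x\cdot b)\operatorname{sign}(x\cdot b')\,d\sigma(x)=\tfrac2\pi\arcsin(b\cdot b').\tag{4}$$

### 2.3 The information operator

Let $D$ collect the regressors of an individual, and let $Y$ be the full response, which takes finitely many values. Put $L_y(b)=\mathbb P(Y=y\mid D,\beta=b)$ and discard those $y$ for which $L_y=0$ a.e. Define

$$\pi=\frac{L_Y}{\langle L_Y,1\rangle},\qquad \Pi g=\sum_y\frac{\langle L_y,g\rangle}{\langle L_y,1\rangle}L_y,\qquad A=\mathbb E\,\Pi .$$

The function $\pi$ and the self-adjoint operator $\Pi$ are observed. The operator $A$ is the usual information operator of a mixture model [20], taken at the uniform density. It depends on the unknown law of $D$.

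Since $\sum_yL_y=1$ and $\mathbb P(Y=y\mid D)=\langle L_y,f\rangle$, we have

$$0\preceq\Pi\preceq\mathrm{Id},\qquad\mathbb E[\pi\mid D]=\Pi f,\qquad\mathbb E[\langle\pi,g\rangle^2\mid D]\le\|f\|_\infty\langle g,\Pi g\rangle.\tag{5}$$

If $\mathbb E_0$ denotes expectation when $\beta$ is uniform, then

$$\langle g,Ag\rangle=\mathbb E_0\big[\mathbb E_0[g(\beta)\mid D,Y]^2\big].\tag{6}$$

Given $\tau\ge1$ and $\iota\in\{0,1\}$, define the continuous nonincreasing function

$$\Lambda(N)=1\quad(0\le N\le\tau),\qquad\Lambda(N)=(\tau/N)^d\log^\iota(eN/\tau)\quad(N>\tau).$$

We consider two conditions on $A$, with a constant $\kappa\ge1$.

**(I−)** For all $g\in\mathrm L^2$, $\ \langle g,Ag\rangle\ge\kappa^{-1}\sum_k\Lambda(k)\|P_kg\|_2^2$.

**(I+)** If $N\ge1$ and the $g_\xi$ have mean zero, have unit $\mathrm L^2$ norm, and vanish outside disjoint open caps $B_\xi$ of radius $1/N$, then $\sum_\xi\langle g_\xi,Ag_\xi\rangle\le\kappa N^m\Lambda(N)$.

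For $N\le\tau$, condition (I+) follows from $A\preceq\mathrm{Id}$.

Let $N_*\ge1$ solve $N_*^{2s+m}=n\Lambda(N_*)$. Then

$$\rho_n\simeq N_*^{-s}.\tag{7}$$

To see this, put $w=n\tau^{-2s-m}$. If $w\le1$, then $N_*=n^{1/(2s+m)}$ and the first term of (1) is the larger. If $w>1$, then $u=N_*/\tau$ solves $u^{2s+m+d}=w\log^\iota(eu)$ and lies between $w^{1/(2s+m+d)}$ and $w^{1/(2s+m)}$. Thus $\log(eu)\simeq\log(e+w)$, and (7) follows.

### 2.4 Random design

Replacing $(X_t,Y_t)$ by $(-X_t,-Y_t)$ changes neither $\pi$ nor $\Pi$. In (B) and (E) we therefore multiply these pairs by independent random signs, and state the assumption for the resulting unit vectors $X_t$.

**Assumption 1.** *For some $c_X\ge1$ the following holds.*

*(i) In (B) and (E), any $(d+1)\wedge T$ of the $X_t$ have a joint density between $1/c_X$ and $c_X$. In (E), the $X_t$ are moreover i.i.d.*

*(ii) In (R) and (M), the $Z_j$ are i.i.d. Gaussian vectors of $\mathbb R^d$. Their covariance is nonsingular, with condition number at most $c_X$.*

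Part (i) requires no smoothness and allows serial dependence in (B). It holds for i.i.d. regressors whose density on a hemisphere is bounded above and below, the benchmark case of [10]. As noted in [9, 10], this forces heavy tails in the original scale when the model has an intercept. Without an intercept, it holds for comparisons of independent pairs of alternatives distributed as in (ii).

## 3 Lower bound

**Theorem 2.** *If (I+) holds, then $\mathcal R_n\ge c\rho_n$ for all $n\ge1$, where $c>0$ depends only on $d,s,M,\kappa$.*

## 4 A thresholded estimator when the law of the design is unknown

### 4.1 A linear estimator

From a group of $\ell$ individuals, compute

$$\tilde f=\Big(\mathrm{Id}+\sum_{i=1}^\ell\Pi_i\Big)^{-1}\sum_{i=1}^\ell\pi_i .\tag{8}$$

The $\Pi_i$ have finite rank, so (8) is a finite linear system. It has no tuning parameter.

**Proposition 3.** *If $\langle\psi,g\rangle^2\le v\langle g,Ag\rangle$ for all $g\in \mathrm L^2$, then*

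$$\mathbb E\langle\tilde f-f,\psi\rangle^2\le2\|f\|_\infty v/\ell .$$

The proof compares the implicit weights with oracle weights, an idea from the literature on minimax balancing weights [14].

### 4.2 A thresholding scheme

We combine block thresholding [13] with a majority vote. Let $n\ge16$ and $j_n=\lfloor\log_2n\rfloor$. Compute $\tilde f^{(0)}$ by (8) from the first $\lceil n/2\rceil$ individuals. For each $1\le j\le j_n$, form $2j$ disjoint groups of size $\lfloor n/(4j)\rfloor$ among the remaining individuals. They give estimators $\tilde f^{(j,1)},\dots,\tilde f^{(j,2j)}$. Put

$$U_{j,a}=\big\langle Q_j\tilde f^{(j,2a-1)},Q_j\tilde f^{(j,2a)}\big\rangle\quad(1\le a\le j),\qquad t_j=\frac{2^{jm}}{n\Lambda(2^j)}.$$

Level $j$ is *kept* if $U_{j,a}>t_j$ for at least $j/2$ values of $a$. The estimator is

$$\hat f=1+\sum_{j\text{ kept}}Q_j\tilde f^{(0)}.\tag{9}$$

It does not use $s,r,q,M,\kappa$ or the law of the design.

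### 4.3 Adaptive estimation over Besov ellipsoids

**Theorem 4.** *If (I−) holds, $n\ge16$ and $\|f\|_\infty\le M$, then, with a constant depending only on $d,M,\kappa$,*

$$\mathbb E\|\hat f-f\|_2^2\lesssim\sum_{j\le j_n}\big(\|Q_jf\|_2^2\wedge t_j\big)+\sum_{j>j_n}\|Q_jf\|_2^2+\frac1n .$$

*Consequently $\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_p^2\lesssim\rho_n^2$, with a constant that also depends on $s$.*

## 5 Random tessellations and the minimax rates

For unit vectors $x=(x_1,\dots,x_l)$, let $C(x)=\{b\in\mathbb S:x_i\cdot b>0\text{ for all }i\}$. The *margin* of a nonempty $C=C(x)$ is

$$\mu(C)=\max_{b\in\mathbb S}\min_i\,x_i\cdot b .$$

It is the sine of the angular radius of the largest cap inside $C$.

In (B), (R) and (M), the $L_y$ are the indicators of the cells of a random partition $\mathcal P$ of $\mathbb S$, up to null sets, into sets of this form. Then

$$\langle g,Ag\rangle=\mathbb E\sum_{C\in\mathcal P}\frac1{\sigma(C)}\Big(\int_Cg\,d\sigma\Big)^2 .$$

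**Definition 5.** *Such a partition has resolution $\tau\ge1$, with constant $\kappa_0\ge1$, if the following hold.*

*(G1) $\ \mathbb E\,\#\mathcal P\le\kappa_0\tau^{d-1}$.*

*(G2) $\ \mathbb E\,\#\{C\in\mathcal P:\mu(C)\le\epsilon\}\le\kappa_0\tau^d\epsilon$ for all $\epsilon>0$.*

*(G3) For every measurable $F\ge0$,*

$$\mathbb E\sum_{C\in\mathcal P}F(C)\ge\frac{\tau^d}{\kappa_0}\int F(C(x))\,\mathbf 1\Big\{\operatorname{diam}C(x)\le\frac1{\kappa_0\tau}\Big\}\,d\sigma^{\otimes d}(x).$$

Given (G1), condition (G2) only has to be checked for $\epsilon\le1/\tau$. No isotropy is required.

**Theorem 6.** *If $\mathcal P$ has resolution $\tau$, then (I−) and (I+) hold with this $\tau$, with $\iota=1$, and with $\kappa$ depending only on $d$ and $\kappa_0$.*

**Theorem 7.** *Consider one of the four models under Assumption 1, and take $(\tau,\iota)$ from the table of Section 1. Then (I−) and (I+) hold. For $n\ge16$, $s>0$, $1\le p\le2\le r\le\infty$, $1\le q\le\infty$ and $M>1$,*

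$$c\rho_n\le\mathcal R_n\le\sup_{f\in\mathcal F}\big(\mathbb E\|\hat f-f\|_p^2\big)^{1/2}\le c'\rho_n,$$

*where $\hat f$ is (9). The positive constants $c,c'$ depend only on $d,s,M,c_X$ and, in (E), on $\eta$. The lower bound holds even if the law of the design is known.*

The theorem tells how a survey should divide a fixed number of answers among respondents.

**Corollary 8.** *In (B) or (E), under the conditions of Theorem 7, the smallest minimax risk subject to $nT\le\mathcal B$ is of order $\mathcal B^{-s/(2s+d)}$ as $\mathcal B\to\infty$. It is attained with $T\simeq\mathcal B^{1/(2s+d)}$.*

Indeed, $\Lambda(N)\le T/N$ gives $N_*^{2s+d}\le nT\le\mathcal B$. The stated $T$, with $n=\lfloor\mathcal B/T\rfloor$, gives $N_*\simeq T$.

## 6 Proof of Theorem 2

Let $N=N_*$. Take disjoint caps $B_\xi$ of radius $1/N$ with centers $\xi\in\Xi$, where $\#\Xi\simeq N^m$. Choose unit vectors $v_\xi\perp\xi$ and set

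$$g_\xi(b)=c_N\,(b\cdot v_\xi)\,\chi(N^2|b-\xi|^2),$$

with $c_N$ such that $\|g_\xi\|_2=1$. By symmetry $g_\xi$ has mean zero. By scaling, $\|g_\xi\|_1\simeq N^{-m/2}$ and $\|\Delta^lg_\xi\|_\infty\lesssim N^{2l+m/2}$.

For $\theta\in\{\pm1\}^\Xi$, let $f_\theta=1+\gamma\sum_\xi\theta_\xi g_\xi$ with $\gamma=c_1N^{-s-m/2}$. Jackson's inequality with $2l>s$ gives

$$E_K(f_\theta)_\infty\lesssim c_1N^{-s}\big(1\wedge(N/K)^{2l}\big).$$

So for small $c_1$ we have $f_\theta\in\mathcal F$ and $f_\theta\ge1/2$.

Suppose $\theta$ and $\theta'$ differ only at $\xi$. The $\chi^2$ divergence between the laws of one observation is

$$\mathbb E\sum_y\frac{4\gamma^2\langle L_y,g_\xi\rangle^2}{\langle L_y,f_\theta\rangle}\le8\gamma^2\langle g_\xi,Ag_\xi\rangle .$$

It bounds the Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance between the laws of the samples is at most $\delta_\xi=(4n\gamma^2\langle g_\xi,Ag_\xi\rangle)^{1/2}$.

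By (I+), the average of $\delta_\xi^2$ over $\Xi$ is $\lesssim n\gamma^2\Lambda(N)=c_1^2$. For small $c_1$, the average of $\delta_\xi$ is thus at most $1/2$. As in Assouad's lemma, we apply the two-point bound on each cap and average over $\theta$. Every estimator $\hat f$ satisfies

$$\max_\theta\mathbb E_\theta\|\hat f-f_\theta\|_1\ge\sum_\xi\gamma\|g_\xi\|_1(1-\delta_\xi)\gtrsim N^{-s}.$$

We conclude by (7) and $\|\cdot\|_p\ge\|\cdot\|_1$. ∎

## 7 Proofs of Proposition 3 and Theorem 4

### 7.1 The linear estimator

Let $\Omega=\mathrm{Id}+\sum_i\Pi_i$ and $g=\Omega^{-1}\psi$. These depend only on the regressors, and

$$\langle\tilde f-f,\psi\rangle=\sum_i\langle\pi_i-\Pi_if,g\rangle-\langle f,g\rangle .$$

By (5) and $\|f\|_2^2\le\|f\|_\infty$, the second moment given the regressors is at most

$$\|f\|_\infty\Big(\sum_i\langle g,\Pi_ig\rangle+\|g\|_2^2\Big)=\|f\|_\infty\langle\psi,g\rangle .$$

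It remains to show that $\mathbb E\langle\psi,g\rangle\le2v/\ell$.

Put $u=(A+\ell^{-1}\mathrm{Id})^{-1}\psi$. Since $\langle\psi,u\rangle^2\le v\langle u,Au\rangle\le v\langle\psi,u\rangle$, we have

$$\langle u,Au\rangle+\|u\|_2^2/\ell=\langle\psi,u\rangle\le v .$$

The residual $w=\psi-\ell^{-1}\sum_i\Pi_iu$ has mean $u/\ell$. As $\Pi^2\preceq\Pi$,

$$\mathbb E\|w\|_2^2\le\|u\|_2^2/\ell^2+\langle u,Au\rangle/\ell\le v/\ell .$$

The Cauchy–Schwarz inequality gives

$$\langle\psi,g\rangle^2=\Big(\frac1\ell\sum_i\langle u,\Pi_ig\rangle+\langle w,g\rangle\Big)^2\le\Big(\frac1{\ell^2}\sum_i\langle u,\Pi_iu\rangle+\|w\|_2^2\Big)\langle g,\Omega g\rangle .$$

The last factor equals $\langle\psi,g\rangle$. Cancel it and take expectations. ∎

### 7.2 Scalewise analysis

Fix $j\le j_n$ and put $\theta_j=\|Q_jf\|_2^2$. If $\psi$ is a unit vector in the range of $Q_j$, then (I−) allows $v=\kappa/\Lambda(2^j)$ in Proposition 3. Summing over a basis gives $\mathbb E\|Q_j(\tilde f^{(0)}-f)\|_2^2\lesssim t_j$. The vote is independent of $\tilde f^{(0)}$, so

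$$\mathbb E\|Q_j(\hat f-f)\|_2^2\lesssim t_j\,\mathbb P(j\text{ kept})+\theta_j\,\mathbb P(j\text{ not kept}).\tag{10}$$

The errors $\varepsilon_a=Q_j(\tilde f^{(j,a)}-f)$ are independent. Each group has at least $n/(8j)$ members. Hence $\mathbb E\langle\varepsilon_a,\psi\rangle^2\lesssim j2^{-jm}t_j\|\psi\|_2^2$ for all $\psi$, and $\mathbb E\|\varepsilon_a\|_2^2\lesssim jt_j$. Now

$$U_{j,1}-\theta_j=\langle\varepsilon_1+\varepsilon_2,Q_jf\rangle+\langle\varepsilon_1,\varepsilon_2\rangle .$$

Conditioning on $\varepsilon_2$ in the last term, we get

$$\mathbb E(U_{j,1}-\theta_j)^2\le\delta_jt_j(\theta_j+t_j),\qquad\delta_j=c\,j^22^{-jm}.$$

We distinguish three cases.

- If $\theta_j\ge2t_j$, Chebyshev's inequality gives $\mathbb P(U_{j,1}\le t_j)\le6\delta_jt_j/\theta_j$. By Markov's inequality, the level is dropped with at most twice this probability. So (10) is $\lesssim t_j$.
- If $t_j/2<\theta_j<2t_j$, then (10) is $\lesssim\theta_j\wedge t_j$.
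- If $\theta_j\le t_j/2$, then $\mathbb P(U_{j,1}>t_j)\le6\delta_j$. By independence and a union bound, the level is kept with probability at most $(24\delta_j)^{j/2}$.

Since $t_j\le2^{j(m+d)}/n$, we have $\sum_jt_j(24\delta_j)^{j/2}\lesssim1/n$. Summing (10) over $j$ proves the first assertion.

For $f\in\mathcal F$ we have $\theta_j\lesssim2^{-2js}$, because $r\ge2$. The levels with $2^j\le N_*$ contribute at most $\sum_{2^j\le N_*}t_j\lesssim N_*^m/(n\Lambda(N_*))=N_*^{-2s}$. All of them satisfy $j\le j_n$, since $N_*^{2s+m}\le n$. The other levels contribute at most $\sum_{2^j>N_*}\theta_j\lesssim N_*^{-2s}$. Finally $1/n\le N_*^{-2s}$ and $\|\cdot\|_p\le\|\cdot\|_2$. ∎

## 8 Proof of Theorem 6

### 8.1 The upper bound (I+)

Let $C=C(x)$ have margin $\mu$, attained at $\zeta$. The function $h(z)=\min_ix_i\cdot z$ is concave, positively homogeneous and 1-Lipschitz on $\mathbb R^d$. Consider the convex set $K=\{z:|z|\le1,\ h(z)>0\}$. For $0<t<1$, we have $h>t\mu$ on its subset $(1-t)K+t\zeta$. This subset is therefore disjoint from the sector over $\{b\in C:h(b)\le t\mu\}$. Comparing volumes,

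$$\sigma\{b\in C:h(b)\le t\mu\}\le\big(1-(1-t)^d\big)\sigma(C)\le d\,t\,\sigma(C).$$

If $B_\xi\subset C$, then $\langle g_\xi,\mathbf 1_C\rangle=0$. Otherwise $h\le2/N$ on $B_\xi$, and $\langle g_\xi,\mathbf 1_C\rangle^2\le\sigma(C\cap B_\xi)$. The caps are disjoint, so

$$\sum_\xi\langle g_\xi,Ag_\xi\rangle\le\mathbb E\sum_{C\in\mathcal P}\Big(1\wedge\frac{2d}{N\mu(C)}\Big)=\int_0^1\mathbb E\,\#\Big\{C:\mu(C)\le\frac{2d}{Nt}\Big\}\,dt.\tag{11}$$

For $N>\tau$, conditions (G1) and (G2) bound this by a constant times

$$\int_0^1\Big(\tau^m\wedge\frac{\tau^d}{Nt}\Big)dt=\frac{\tau^d}N\log\frac{eN}\tau=N^m\Lambda(N).$$

### 8.2 A local inequality for simplices

We show that the integrals of a function over well-shaped simplices of $\mathbb R^m$ control it locally, with a loss of $d/2$ derivatives. The exponent is familiar from the average Fourier decay of polyhedra [3]. We need a local form in order to transfer it to the sphere at every scale.

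**Lemma 9.** *Let $P\subset\mathbb R^m$ be a convex polytope with at most $\nu$ facets, contained in a ball of radius 1. Then $\mathbf 1_P=\sum_i\pm\mathbf 1_{S_i}$ a.e., where the $S_i$ are simplices in the concentric ball of radius $m$. Their number is bounded above, and their volumes are bounded below, by positive constants depending only on $m$ and $\nu$.*

*Proof.* We use induction on $m$. The case of a point, $m=0$, is trivial. By a volume argument, the unit ball in question contains a point $z$ at distance at least $c(m,\nu)>0$ from the hyperplanes of all facets. A generic ray from $z$ meets $P$ in an interval or not at all. Hence

$$\mathbf 1_P=\sum_{F\text{ facet}}\pm\mathbf 1_{\operatorname{conv}(z,F)}\quad\text{a.e.},$$

with the plus sign when $z$ and $P$ are on the same side of $F$.

Within its hyperplane, $F$ has at most $\nu$ facets and lies in the unit ball around the projection of the center. Decompose $F$ by the induction hypothesis and take cones with apex $z$. These cones have height at least $c(m,\nu)$ and lie in the ball of radius $m$. ∎

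Parametrize half-spaces as $H=\{y:\omega\cdot y>t\}$ with $|\omega|=1$, and put $dH=dt\,d\omega$. For $m=1$, $d\omega$ is counting measure. Given $a>0$ and $R\ge1$, let $\mathcal T$ be the set of $d$-tuples of half-spaces whose intersection is a simplex of volume at least $a$ in $\{|y|\le R\}$. Define

$$\mathcal I(u)=\int_{\mathcal T}\Big(\int_{H_1\cap\dots\cap H_d}u(y)\,dy\Big)^2dH_1\cdots dH_d .$$

We write $\mathrm H^\alpha$ for the Sobolev spaces of $\mathbb R^m$.

**Lemma 10.** *There are $a$, $R$ and a ball $B_0$ centered at 0, depending only on $m$, such that for all continuous $u$ and all $\psi\in C_c^\infty(B_0)$,*

$$\Big(\int u\psi\Big)^2\lesssim\|\psi\|_{\mathrm H^{d/2}}^2\,\mathcal I(u).$$

*Proof.* Let $v$ be bounded and supported in the unit ball, and put $V_\omega(t)=\int_{\omega\cdot y>t}v$. This function vanishes for $t\ge1$ and is constant for $t\le-1$. Integration by parts gives

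$$\hat v(\lambda\omega)=e^{i\lambda}V_\omega(-1)-i\lambda\int_{-1}^1e^{-i\lambda t}V_\omega(t)\,dt .$$

We have $\lambda^{m-1}(1+\lambda^2)^{-d/2}\le(1+\lambda^2)^{-1}$ for $\lambda>0$. Polar coordinates and Plancherel's formula thus yield

$$\|v\|_{\mathrm H^{-d/2}}^2\lesssim\int_{|t|\le2}\Big(\int_Hv\Big)^2dH.\tag{12}$$

Let $K$ be a cube inscribed in the unit ball. Let $\mathcal G$ be a small compact neighborhood of the identity among affine maps, with Lebesgue measure $dG$. Choose $\mathcal G$ and $B_0$ so that every $G\in\mathcal G$ is invertible and satisfies $B_0\subset GK$. Then

$$\int u\psi=|\det G|\int\mathbf 1_K\,(u\circ G)(\psi\circ G),\qquad\|\psi\circ G\|_{\mathrm H^{d/2}}\lesssim\|\psi\|_{\mathrm H^{d/2}} .$$

Apply (12) to $v=\mathbf 1_K\,(u\circ G)$ and integrate over $G$. This gives

$$\Big(\int u\psi\Big)^2\lesssim\|\psi\|^2_{\mathrm H^{d/2}}\int_{|t|\le2}\int_{\mathcal G}\Big(\int_{G(K\cap H)}u\Big)^2dG\,dH.\tag{13}$$

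Fix $H$ and decompose $K\cap H$ by Lemma 9, with $\nu=2m+1$. The integral over $\mathcal G$ in (13) is at most a constant times $\sum_i\int_{\mathcal G}(\int_{GS_i}u)^2dG$. Choose $a$ and $R$, independently of $H$, so that every $GS_i$ has volume at least $a$ and lies in $\{|y|\le R\}$.

The map sending $G$ to the ordered vertices of $GS_i$ is linear and injective. Its Jacobian is $(m!\operatorname{vol}S_i)^m\gtrsim1$. The map sending the ordered vertices of a nondegenerate simplex to its ordered facet half-spaces is a diffeomorphism. Its Jacobian is bounded above and below on the compact set corresponding to $\mathcal T$. Hence $\int_{\mathcal G}(\int_{GS_i}u)^2dG\lesssim\mathcal I(u)$, uniformly in $H$. Insert this in (13). ∎

### 8.3 The contribution of one scale

For $0<h\le1$ and a small constant $a_1>0$, let

$$\mathcal Q_h(g)=\int\mathbf 1\{a_1h\le\operatorname{diam}C(x)\le2Rh\}\,\frac{\big(\int_{C(x)}g\,d\sigma\big)^2}{\sigma(C(x))}\,d\sigma^{\otimes d}(x).$$

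**Lemma 11.** *If $g\in\mathcal Y_k$, $k\le N$ and $1/N\le h\le1$, then $\mathcal Q_h(g)\gtrsim N^{-d}\|g\|_2^2$.*

*Proof.* For $O\in O(d)$, use the rescaled gnomonic chart

$$\Gamma_O(y)=\frac{O(1,hy)}{\sqrt{1+h^2|y|^2}},\qquad y\in\mathbb R^m .$$

In this chart, $\sigma$ is a constant multiple of $h^m(1+h^2|y|^2)^{-d/2}dy$. The half-space with parameters $(\omega,t)$ is the trace of the hemisphere with normal $O(-ht,\omega)/\sqrt{1+h^2t^2}$. In these coordinates for the normal, $\sigma$ is a constant multiple of $h(1+h^2t^2)^{-d/2}dH$.

Let $x$ correspond to a tuple of $\mathcal T$ with simplex $S$. The trace of $C(x)$ on the open hemisphere of the chart is the relatively compact set $\Gamma_O(S)$. Since $C(x)$ is connected, $C(x)=\Gamma_O(S)$. Thus $C(x)$ lies within $Rh$ of $\Gamma_O(0)$ and has measure $\simeq h^m$. For a suitable $a_1$, its diameter is at least $a_1h$.

Put $u_O(y)=(1+h^2|y|^2)^{-d/2}g(\Gamma_O(y))$. By the changes of variables above, the part of $\mathcal Q_h(g)$ coming from those $x$ with $C(x)$ within $Rh$ of $\Gamma_O(0)$ is

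$$\gtrsim h^d\cdot h^{-m}\cdot h^{2m}\,\mathcal I(u_O).$$

Now let $O$ be Haar distributed. A given $x$ belongs to this part with probability $\lesssim h^m$. Therefore

$$\mathcal Q_h(g)\gtrsim h^d\,\mathbb E\,\mathcal I(u_O).\tag{14}$$

Fix a nonzero, nonnegative $\chi_0\in C_c^\infty(B_0)$ and let $\psi_O=\chi_0\,(g\circ\Gamma_O)$. For each $y$ the point $\Gamma_O(y)$ is uniform, so

$$\mathbb E\int u_O\psi_O\simeq\|g\|_2^2\simeq\mathbb E\|\psi_O\|_{\mathrm H^0}^2 .$$

For the same reason, the chain rule, (2) and $Nh\ge1$ give $\mathbb E\|\psi_O\|^2_{\mathrm H^d}\lesssim(Nh)^{2d}\|g\|_2^2$. Since $\|\psi\|^2_{\mathrm H^{d/2}}\le\|\psi\|_{\mathrm H^0}\|\psi\|_{\mathrm H^d}$, it follows that $\mathbb E\|\psi_O\|^2_{\mathrm H^{d/2}}\lesssim(Nh)^d\|g\|_2^2$. Lemma 10 and the Cauchy–Schwarz inequality now give

$$\|g\|_2^4\lesssim(Nh)^d\|g\|_2^2\ \mathbb E\,\mathcal I(u_O).$$

Together with (14), this proves the lemma. ∎

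### 8.4 The lower bound (I−)

Apply (G3) with $F(C)=(\int_Cg)^2/\sigma(C)$. It gives $\langle g,Ag\rangle\ge\kappa_0^{-1}\tau^d\mathcal Q(g)$, where $\mathcal Q$ is the integral in (G3). This is a bounded invariant quadratic form. By (3), it suffices to bound it from below on each $\mathcal Y_k$.

Let $h_0=1/(2R\kappa_0\tau)$ and $N=k\vee h_0^{-1}$. There are $\gtrsim\log(eNh_0)$ scales $h=2^{-i}h_0$, $i\ge0$, with $h\ge1/N$. The domains of integration of the corresponding $\mathcal Q_h$ lie in that of $\mathcal Q$ and have bounded overlap. For $g\in\mathcal Y_k$, Lemma 11 yields

$$\tau^d\mathcal Q(g)\gtrsim(\tau/N)^d\log(eNh_0)\,\|g\|_2^2\gtrsim\Lambda(k)\|g\|_2^2 .\qquad∎$$

## 9 Proof of Theorem 7

By Theorems 2 and 4, it suffices to prove (I−) and (I+). For the first three rows of the table we check (G1)–(G3) and apply Theorem 6.

In (R) and (M), the mean of the $Z_j$ plays no role. A change of covariance acts on the cells, and on their normals, by maps $b\mapsto Gb/|Gb|$ with $G$ linear and of bounded condition number. Margins, diameters and $\sigma$ then change by bounded factors. We may thus take the $Z_j$ standard Gaussian when checking (G1)–(G3).

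### 9.1 Cells with a small margin

We count cells through the constraints that are active at their incenter, as in [4]. By the minimax theorem, the margin $\mu$ of a cell is the distance from 0 to the convex hull of its normals. Write the nearest point as $\mu\zeta$, with $\zeta\in\mathbb S$. Then $x_i\cdot\zeta\ge\mu$ for every normal, so $\zeta$ is in the cell. By Carathéodory's theorem in the hyperplane $\{z:z\cdot\zeta=\mu\}$, the point $\mu\zeta$ is a convex combination of $l\le d$ normals lying in that hyperplane.

For $\epsilon\le1$, let $\mathcal N_l(\epsilon)$ be the set of $l$-tuples $x$ with the following property: the point of their convex hull nearest to 0 is $\mu\zeta(x)$, where $0<\mu\le\epsilon$, $\zeta(x)\in\mathbb S$ and $x_i\cdot\zeta(x)=\mu$ for all $i$.

Thus every cell with margin at most $\epsilon$ has a tuple of normals in some $\mathcal N_l(\epsilon)$, $l\le d$. This tuple determines the cell, as the one containing $\zeta(x)$. In such a tuple, a vector with convex weight at least $1/l$ is within $l\epsilon$ of the span of the other $l-1$. Hence

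$$\sigma^{\otimes l}(\mathcal N_l(\epsilon))\lesssim\epsilon^{d-l+1}.\tag{15}$$

We use two further facts. First, $T$ hyperplanes through 0 create at most $2\sum_{i<d}\binom{T-1}i\lesssim T^m$ cells [6]. Second, if $x^\perp$ meets a set of diameter at most $\delta$ containing $b_0$, then $|x\cdot b_0|\le\delta$. Such $x$ have measure $\lesssim\delta$.

### 9.2 Repeated binary choices

The cell count gives (G1). Choosing $l$ questions and their signs, and using (15), we get

$$\mathbb E\,\#\{C:\mu(C)\le\epsilon\}\lesssim\sum_{l\le d\wedge T}T^l\epsilon^{d-l+1}.\tag{16}$$

This gives (G2).

Let $T\ge d$ and fix a set $I$ of $d$ questions. The simplex $C(X_I)$ is a cell if no other hyperplane meets it. Consider the law of $X_I$ restricted to this event. At a point $x$ with $\operatorname{diam}C(x)\le\delta$, its density is at least $1/c_X-c\,c_XT\delta$, by a union bound. This exceeds $1/(2c_X)$ when $\delta$ is a small multiple of $1/T$. The $\binom Td\gtrsim T^d$ sets $I$ give almost surely distinct simplices, and (G3) follows.

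### 9.3 Rankings, and a bounded number of alternatives

The normals of a cell are normalized differences $Z_a-Z_b$. They are indexed by the $J-1$ edges of a path in (R), and of a star in (M). The differences along any forest are jointly nondegenerate Gaussian. If the forest has a bounded number of edges, their density lies between multiples of two isotropic Gaussian densities. Their directions then have a joint density bounded above and below.

In (R) there are $\binom J2$ hyperplanes, which gives (G1). There are at most $J^{2l}$ oriented forests with $l$ edges. So in both (R) and (M),

$$\mathbb E\,\#\{C:\mu(C)\le\epsilon\}\lesssim\sum_{l\le d\wedge(J-1)}J^{2l}\epsilon^{d-l+1}.\tag{17}$$

This proves (G2) for (R). For (M), it proves (G2) when $J$ is bounded, and (G1) is then trivial.

Let $J_0\ge2d$ be a constant depending on $d$, and first suppose $d+1\le J\le J_0$. In either model, a fixed response corresponds to a set $C(x_1,\dots,x_{J-1})$ whose normals have joint density $\gtrsim1$. Suppose $C(x_1,\dots,x_d)$ has diameter at most $1/2$ and contains $b_0$. Every further normal with $x_j\cdot b_0>1/2$ is then redundant. This gives (G3).

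Now consider (R) with $J>J_0$. Fix $d$ disjoint pairs of alternatives, with differences $W_1,\dots,W_d$. Their directions $x$ have law $\sigma^{\otimes d}$ and are independent of the event $\max_i|W_i|\le1$, whose probability is a positive constant.

On this event, given the $W_i$, the difference for any other pair is Gaussian. Its mean has norm at most 1 and its covariance is $c\,\mathrm{Id}$ with $1\le c\le2$. Its direction therefore has a bounded density. If $\operatorname{diam}C(x)\le\delta$, some other hyperplane meets $C(x)$ with conditional probability $\lesssim J^2\delta$. This is at most $1/2$ when $\delta$ is a small multiple of $J^{-2}$. There are $\gtrsim J^{2d}$ sets of $d$ disjoint pairs, and they give distinct simplices. This proves (G3).

### 9.4 Multinomial choice with many alternatives

Let $\tau=\sqrt{\log J}$ and $J>J_0$, with $J_0$ large. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\varphi_d$ for the density on $\mathbb R^d$.

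*Condition (G1).* Cells correspond to vertices of the convex hull of the $Z_j$. This polytope is almost surely simplicial, and its expected number of facets is of order $(\log J)^{(d-1)/2}$ by [18].

For the other two conditions, single out a chosen alternative $z$ and $l$ rivals $z-\lambda_ix_i$, with $\lambda_i>0$ and $x_i\in\mathbb S$. Up to a constant, their joint law is

$$\varphi_d(z)\,dz\,\prod_{i\le l}\varphi_d(z-\lambda_ix_i)\,\lambda_i^{d-1}\,d\lambda_i\,d\sigma(x_i).\tag{18}$$

*Condition (G2).* Let $\epsilon\le1/\tau$, $x\in\mathcal N_l(\epsilon)$ and $\zeta=\zeta(x)$. Write $z=u\zeta+w$ and $x_i=\mu\zeta+x_i'$, with $w,x_i'\perp\zeta$. For $\zeta$ to be in the cell of $z$, the remaining alternatives must satisfy $Z_j\cdot\zeta<u$. This has conditional probability $\Phi(u)^{J-l-1}$.

Since $\mu\le\epsilon$ and $|x_i'|^2\ge1/2$,

$$\begin{aligned}|z|^2+\sum_i|z-\lambda_ix_i|^2&\ge(l+1)u^2-2\epsilon|u|\sum_i\lambda_i+2c\Big(|w|^2+\sum_i\lambda_i^2\Big)\\&\ge\alpha u^2+c\Big(|w|^2+\sum_i\lambda_i^2\Big),\end{aligned}$$

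where $\alpha=l+1-c'\epsilon^2\ge1$. Integrate (18) over $w$ and the $\lambda_i$, and use (15). We obtain

$$\mathbb E\,\#\{C:\mu(C)\le\epsilon\}\lesssim\sum_{l\le d}J^{l+1}\epsilon^{d-l+1}\int\varphi(u)^\alpha\,\Phi(u)^{J-l-1}du .$$

Substitute $t=1-\Phi(u)$ and use the Mills ratio bound $\varphi(u)\lesssim t\sqrt{\log(e/t)}$. The integral is at most a constant times

$$\int_0^1\big(t\sqrt{\log(e/t)}\big)^{\alpha-1}e^{-Jt/2}\,dt\lesssim J^{-\alpha}\tau^{\alpha-1}.$$

As $J^{c'\epsilon^2}\le e^{c'}$, the expected count is $\lesssim\sum_{l\le d}\tau^l\epsilon^{d-l+1}\lesssim\tau^d\epsilon$.

*Condition (G3).* Define $u_J$ by $1-\Phi(u_J)=1/J$. Then $u_J\simeq\tau$, and $\varphi(u)\simeq\tau/J$ for $|u-u_J|\le2/\tau$.

Take $l=d$ and linearly independent $x_i$ with $\operatorname{diam}C(x)\le1/\tau$. Choose $\zeta\in C(x)$. Every $x_i^\perp$ meets the closure of $C(x)$, so $0<x_i\cdot\zeta\le1/\tau$. Write $z=u\zeta+w$ as before, and restrict (18) to

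$$u_J\le u\le u_J+1/\tau,\qquad|w|\le1,\qquad1\le\lambda_i\le2 .$$

All $d+1$ Gaussian factors are then $\gtrsim\tau/J$. The restricted law of $x$ therefore has density $\gtrsim\tau^{-1}(\tau/J)^{d+1}$.

Every point of $C(x)$ is a positive multiple of some $\zeta+v$ with $v\perp\zeta$ and $|v|\le2/\tau$. Another alternative $Z$, with component $Z'$ orthogonal to $\zeta$, can thus be weakly preferred to $z$ somewhere on $C(x)$ only if

$$Z\cdot\zeta\ge u_J-2(|Z'|+1)/\tau .$$

The normal hazard rate is at most $u_J+1$ on $(-\infty,u_J]$, so $1-\Phi(u_J-y)\le e^{(u_J+1)y}/J$ for $y\ge0$. The displayed event hence has probability at most $J^{-1}\mathbb Ee^{c(|Z'|+1)}\le c''/J$.

With probability at least $(1-c''/J)^J\gtrsim1$, it occurs for none of the remaining alternatives, and then $C(x)$ is the cell of $z$. There are $\gtrsim J^{d+1}$ choices of an alternative and a set of $d$ rivals, and they give distinct cells. This proves (G3), since $J^{d+1}\tau^{-1}(\tau/J)^{d+1}=\tau^d$.

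### 9.5 The cases $2\le T<d$ and $3\le J\le d$

The number of cells is bounded, and the sums in (16) and (17) are $\lesssim\epsilon^2$. So (11) is $\lesssim\int_0^1\big(1\wedge(Nt)^{-2}\big)dt\lesssim1/N$. This is (I+) with $\tau=1$ and $\iota=0$.

For (I−), we claim that for integers $l\ge2$ and fixed $0<a\le1$,

$$\iint\Big(1+\frac{2a}\pi\arcsin(b\cdot b')\Big)^lg(b)g(b')\,d\sigma(b)\,d\sigma(b')\gtrsim\sum_k(k\vee1)^{-d}\|P_kg\|_2^2 .\tag{19}$$

Every power of $b\cdot b'$ is a positive semidefinite kernel. The Taylor coefficients of $(1+\frac{2a}\pi\arcsin t)^l$ dominate those of a positive multiple of $1+\arcsin t+t\arcsin t$. By (4), the left side of (19) is thus at least a constant times

$$\langle g,1\rangle^2+\|\mathcal Kg\|_2^2+\sum_{i=1}^d\|\mathcal K(b_ig)\|_2^2,$$

where $b_i$ is the $i$th coordinate function. By (3), we may take $g\in\mathcal Y_k$. The first term handles $k=0$ and the second handles odd $k$. For even $k\ge2$, each $b_ig$ is odd and has degree at most $k+1$. The third term is then $\gtrsim k^{-d}\sum_i\|b_ig\|_2^2=k^{-d}\|g\|_2^2$. This proves (19).

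A fixed response has $l=T$ or $l=J-1$ normals, with joint density $\gtrsim1$. Since $\sigma(C)\le1$,

$$\langle g,Ag\rangle\gtrsim\int\Big(\int_{C(x)}g\,d\sigma\Big)^2d\sigma^{\otimes l}(x).$$

By (4), the right side is $4^{-l}$ times the left side of (19) with $a=1$. This gives (I−).

### 9.6 Response errors

Here $L_y(b)=\prod_t\frac12\big(1+(1-2\eta)y_t\operatorname{sign}(X_t\cdot b)\big)$, $\tau=T$ and $\iota=0$.

*Condition (I+).* Let $N>T$. The $g_\xi$ have mean zero, so

$$\sum_\xi\langle g_\xi,L_y\rangle^2\lesssim N^m\iint_{|b-b'|\le2/N}\big(L_y(b)-L_y(b')\big)^2d\sigma(b)\,d\sigma(b').$$

Let $I$ be the set of questions whose hyperplanes separate $b$ from $b'$. The integrand vanishes if $I$ is empty. Otherwise, let $L^I_y$ be the likelihood without the factors indexed by $I$. Then $|L_y(b)-L_y(b')|\le L^I_y(b)$ and $L_y\ge\eta^{|I|}L^I_y$.

For a fixed set $I$, all its questions separate $b$ from $b'$ with probability at most $(c_X/N)^{|I|}$, independently of $L^I$. Moreover,

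$$\sum_y\frac{\|L^I_y\|_2^2}{\langle L_y^I,1\rangle}=2^{|I|}\operatorname{tr}\Pi^I\lesssim2^{|I|}T^m .$$

Here $\Pi^I$ is the operator $\Pi$ built from the other questions. The bound holds because $\Pi^I$ is a contraction whose range consists of functions constant on $\lesssim T^m$ cells. Summing over nonempty $I$, we get

$$\sum_\xi\langle g_\xi,Ag_\xi\rangle\lesssim T^m\Big[\Big(1+\frac{2c_X}{\eta N}\Big)^T-1\Big]\lesssim\frac{T^d}N=N^m\Lambda(N).$$

*Reduction of (I−).* Each question can be generated as a mixture that selects the uniform law with probability $1/c_X$. With probability $\gtrsim1$, at least $2\vee(T/(2c_X))$ questions are so selected. Given the selections, discarding the other questions decreases (6), by Jensen's inequality. We may therefore assume that all questions are uniform. Then $A$ is invariant, and by (3) we may take $g\in\mathcal Y_k$ with $\|g\|_2=1$.

For bounded $T\ge2$, use $\langle g,Ag\rangle\ge\mathbb E\sum_y\langle L_y,g\rangle^2$. The right side is $2^{-T}$ times the left side of (19), with $l=T$ and $a=(1-2\eta)^2$. For large $T$, we use half of the answers to locate $\beta$ and the other half to measure $g$ near that location.

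*Locating $\beta$.* Take a maximal set of points at mutual angles at least $1/T$, and apply to it an independent Haar element of $O(d)$. Let $\hat\beta$ maximize Manski's score [17],

$$S(\xi)=\sum_{t\le T/2}Y_t\operatorname{sign}(X_t\cdot\xi),$$

over this net. Ties are broken by a fixed labeling of the net.

Condition on $\beta$ and on the net, and let $\xi_0$ be a net point at angle at most $1/T$ from $\beta$. Let $\xi$ be at angle $\vartheta\ge2/T$ from $\beta$. The terms of $S(\xi_0)-S(\xi)$ are i.i.d. and bounded by 2. By (4), their mean is at least $(1-2\eta)\vartheta/\pi$ and their second moment is at most $2\vartheta$. Bernstein's inequality gives $\mathbb P(S(\xi)\ge S(\xi_0))\le e^{-cT\vartheta}$.

There are $\lesssim i^m$ net points within angle $i/T$ of $\beta$. Hence, for $h=c_2/T$ with $c_2$ large enough,

$$\mathbb P\big(|\hat\beta-\beta|\le h\mid\beta\big)\ge3/4 .\tag{20}$$

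We take $T$ large enough that $h\le1/4$. When $\beta$ is uniform, so is $\hat\beta$, by invariance.

*Measuring $g$.* Put $\chi_\xi(b)=\chi(|b-\xi|^2/(2h^2))$ and

$$\psi_\xi(b)=\big(\chi_\xi(b)-(-1)^k\chi_\xi(-b)\big)g(b).$$

This function is smooth and odd. It satisfies $|\psi_\xi|\le|g|$, and it equals $g$ within distance $h$ of $\xi$. Let $w_\xi$ be the odd solution of $\mathcal Kw_\xi=\psi_\xi$, and set

$$W=\frac1{(1-2\eta)\lceil T/2\rceil}\sum_{t>T/2}Y_t\,w_{\hat\beta}(X_t).$$

Given $(\beta,\hat\beta)$, the summands are i.i.d. and $W$ has mean $\psi_{\hat\beta}(\beta)$. With (20), this gives

$$\mathbb E_0[Wg(\beta)]\ge\tfrac34-\tfrac14=\tfrac12,\qquad\mathbb E_0W^2\lesssim1+T^{-1}\mathbb E_0\|w_{\hat\beta}\|_2^2 .$$

Since $\hat\beta$ is uniform, Leibniz's rule and (2) give $\mathbb E_0\|\nabla^i\psi_{\hat\beta}\|_2^2\lesssim T^{-m}(k\vee T)^{2i}$ for $i\le d$. By Section 2.2 and interpolation,

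$$\|w_\xi\|_2^2\lesssim\|\psi_\xi\|_2\sum_{i\le d}\|\nabla^i\psi_\xi\|_2 .$$

Thus $\mathbb E_0\|w_{\hat\beta}\|_2^2\lesssim T^{-m}(k\vee T)^d$, and $\mathbb E_0W^2\lesssim1/\Lambda(k)$.

Finally, $W$ is a function of the data and of an independent rotation. By (6) and the Cauchy–Schwarz inequality, used as in the Chapman–Robbins bound [5],

$$\langle g,Ag\rangle\ge\frac{\big(\mathbb E_0[Wg(\beta)]\big)^2}{\mathbb E_0W^2}\gtrsim\Lambda(k).$$

This is (I−), and the proof of Theorem 7 is complete. ∎
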